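# The Max Bandit on a Tree: Instance-Wise PAC Bounds and the Optimal Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a single best item among nested clusters. The clusters form a tree of depth $D$ with possibly infinite branching. The agent may draw a random child of any node it has reached, and only leaves reveal rewards. As in the Max $K$-Armed Bandit model of David and Shimkin, a lower bound on the tail function is known, here at every node.

We give an explicit recursion that governs the PAC sample complexity of every tree, for arbitrary tail bounds. On every tree, one algorithm is within a factor $O((\ln\ln\frac1\epsilon)^{D-1})$ of any algorithm that is correct under a tail bound weakened by constants, even one designed for that tree. We prove that this factor is optimal.

For regular trees with tail exponent $\beta$, the minimax sample complexity is $\Theta\big(\epsilon^{-\beta}(\ln\frac1\epsilon\,\ln\ln\frac1\epsilon)^{D-1}\ln\frac1\delta\big)$. Ignoring the clusters costs $\Omega(\epsilon^{-D\beta})$.

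## 1 Introduction

In the Max $K$-Armed Bandit problem an agent samples from several sources and keeps only the best sample. The problem was proposed in [7] and studied further in [16, 4, 15]. David and Shimkin [8] gave it a nonparametric PAC theory. They assume that each arm falls within $t$ of its own maximum with probability at least $G_*(t)$. For concave $G_*$, they show that the sample complexity is governed by $\sum_k 1/G_*(\max(\epsilon,\Delta_k))$, up to a logarithmic term, where $\Delta_k$ is the gap of arm $k$.

They also ask what is gained by telling the clusters apart, compared with sampling from their mixture, the *unified arm*. With one level of $K$ clusters, the unified arm costs only $K$ times the bound for a single arm. But items are often produced in stages: a manufacturer, a batch and a part, or a plan, a draft and a final text. Each stage can be repeated from any intermediate result, and only finished items can be evaluated. The unified arm is then best-of-$N$ sampling, and the alternative is tree search.

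A worst-case analysis cannot separate the two. For power-law tail bounds the unified arm is minimax optimal (Section 6.3). We therefore determine the sample complexity tree by tree. Our results are the following.

1. We define a number $W$ by a recursion from the leaves to the root. Every correct algorithm needs $(W-1)\ln\frac1\delta$ samples in expectation (Theorem 1). No concavity is assumed.
2. One algorithm, which knows only the tail bounds, needs $O\big((\ln\ln\frac1\epsilon)^{D-1}W\ln\frac1\delta\big)$ samples (Theorem 2). The tail bounds in the two theorems differ by constant rescalings, which Corollary 1 makes explicit.
3. No algorithm can compete with tailored algorithms at a factor of smaller order (Theorem 3).
4. For regular trees with tail exponents $\beta_1,\dots,\beta_D$, the exponent of $1/\epsilon$ is $\max_k\beta_k$, against $\sum_k\beta_k$ for the unified arm. For equal exponents we find the minimax rate up to constants (Theorem 4).

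A polynomial version of our assumption underlies the analysis of progressive widening by Auger, Couëtoux and Teytaud [2]. Their rates, like those obtained under smoothness in [14], deteriorate with the depth. Both works allow noise, which we do not. Instance-dependent bounds for finite trees with noisy leaves appear in [11, 13].

Search in a Markov chain that can be rewound is studied in [3]. A polynomial gain over best-of-$N$ in a Gaussian model is shown in [12]. For nested expectations, rather than nested maxima, a depth-independent exponent is obtained in [17]. Our iterated logarithm is related to the gap entropy of best-arm identification [6, 1], and we show that it is paid again at each level. We know of no earlier instance-wise characterization for trees with infinite branching.

Section 2 sets up the model. Sections 3 and 4 contain the lower bound and the algorithm. Section 5 treats incorrect tail bounds, and Section 6 makes the comparison with the unified arm. Section 7 concludes, and the Appendix contains the longer proofs.

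## 2 Model Definition

A *tree* $\mathcal T$ of depth $D$ consists of measurable sets of nodes of heights $D,D-1,\dots,0$. The root $o$ is the only node of height $D$. Each node $u$ of height $k\ge1$ carries a distribution $P_u$, measurable in $u$, on the nodes of height $k-1$. Throughout, $w$ denotes a child drawn from $P_u$. The nodes of height $0$ are the leaves. They carry real rewards $\mu(u)$, which are bounded above.

**Definition 1.** The *value* $\mu^*(u)$ of a leaf is its reward. The value of any other node is the essential supremum of $\mu^*(w)$ under $P_u$. We write $\mu^*=\mu^*(o)$. The *loss* of a child is $\xi=\mu^*(u)-\mu^*(w)$, and the *gap* of a node is $\Delta(u)=\mu^*-\mu^*(u)$.

Nodes with a negative gap are almost surely never drawn, and we discard them.

A *tail bound* is a sequence $G=(G_1,\dots,G_D)$ of nondecreasing functions from $(0,\infty)$ to $(0,1]$ that are constant beyond some $\epsilon_0$. We say that $\mathcal T$ *obeys* $G$ if the following holds.

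**Assumption 1.** For every node $u$ of height $k\ge1$ and every $t>0$,
$$P_u(\xi<t)\ge G_k(t).$$

The agent starts with the root. At each stage it selects a non-leaf node that it holds and draws a new, independent child of that node. It observes the reward if the child is a leaf, and nothing otherwise. Each leaf drawn counts as one *sample*. The draw of an inner node can be postponed until a leaf below it is needed, so $T$ samples require at most $DT$ draws.

An algorithm stops after an almost surely finite number $T$ of samples and returns the largest reward $V$ it has seen. It is *$(\epsilon,\delta)$-correct under $G$* if $P(V>\mu^*-\epsilon)>1-\delta$ on every tree that obeys $G$.

Our bounds are stated through the following quantity.

**Definition 2.** For a node $u$ of height $k\geq1$, let $g(u)=G_k(s(u))$, where $s(u)=\epsilon+\Delta(u)$. Put $W(u)=1$ at the leaves, and otherwise
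$$W(u)=\max\big\{b>0:\ E_u[\min(W(w),b)]\ge g(u)\,b\big\}.$$
We write $W_\epsilon(\mathcal T,G)=W(o)$.

By induction, the ratio $E_u[\min(W(w),b)]/b$ equals $1$ for $b\le1$. It is continuous and nonincreasing, and it tends to $0$. Hence the maximum exists, and
$$E_u[\min(W(w),W(u))]=g(u)\,W(u).\tag{1}$$
Dropping the truncation gives a simpler upper bound. Let $H=1$ at the leaves and $H(u)=E_u[H(w)]/g(u)$ elsewhere. Then
$$1/g(u)\le W(u)\le H(u).$$
The truncation expresses the fact that sufficiently rare children need not be examined, however difficult they are.

For example, let the root choose uniformly among $K$ arms, so that $D=2$, $G_2\equiv1/K$ and $G_1=G_*$. Then $W=\sum_k1/G_*(\epsilon+\Delta_k)$, which is the form found in [8].

## 3 A Lower Bound

The bound below holds for each tree separately. In particular, the algorithm may be designed for the tree on which it is evaluated.

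**Theorem 1.** *Let $\mathcal T$ obey $G$. Every algorithm that is $(\epsilon,\delta)$-correct under the tail bound $t\mapsto G(t/2)$ satisfies, on $\mathcal T$,*
$$E[T]\ \ge\ \big(W_\epsilon(\mathcal T,G)-1\big)\ln\frac1\delta .$$

As in [8], we hide better rewards in the given instance. Here they are placed at the ends of randomly marked paths. The marking probabilities telescope, so one alternative tree serves against all algorithms.

*Proof of Theorem 1.* Add a twin $u^+$ for every node $u$. Twin leaves have reward $\mu^*+\epsilon$. To draw a child of $u^+$, draw $w$ from $P_u$ and replace it by $w^+$ with probability
$$m(u,w)=\min\{1,\,W(w)/W(u)\}.$$
Let $\mathcal T^+$ be the tree rooted at $o^+$. By (1), a child of $u^+$ is a twin with probability $g(u)>0$. Hence every twin has value $\mu^*+\epsilon$.

We check that $\mathcal T^+$ obeys $G(\cdot/2)$. Only the twins need attention.

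- If $t\le2s(u)$, then a child of $u^+$ has loss zero with probability $G_k(s(u))\ge G_k(t/2)$.
- If $t>2s(u)$, note that the loss is at most $s(u)+\xi$, where $\xi$ is the loss of $w$ in $\mathcal T$. This is below $t$ with probability at least $P_u(\xi<t/2)\ge G_k(t/2)$.

Now run the algorithm on $\mathcal T$, and mark each drawn edge $(u,w)$ independently with probability $m(u,w)$. Declaring a node to be a twin when its whole path from the root is marked couples this run with a run on $\mathcal T^+$. If none of the $T$ sampled leaves has a fully marked path, the two runs coincide. In that case the algorithm errs on $\mathcal T^+$.

Condition on the run on $\mathcal T$, including the identities of its nodes, and write $W=W(o)$. Since $m(u,w)\le W(w)/W(u)$, each path to a leaf is fully marked with probability at most $1/W$.

Harris's inequality [10] states that decreasing events in independent bits are positively correlated. Hence, with conditional probability at least $(1-1/W)^T$, no path is fully marked. We may assume $W>1$. By Jensen's inequality,
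$$\delta\ge E\big[(1-1/W)^T\big]\ge(1-1/W)^{E[T]}.$$
The claim follows from $-\ln(1-1/W)\le1/(W-1)$. ∎

## 4 Algorithm

For $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$, let
$$t_j=\epsilon_02^{-j},\qquad J=\Big\lceil\log_2\frac{2D\epsilon_0}{\epsilon}\Big\rceil,\qquad\lambda=\lceil\ln(J+1)\rceil,\qquad\ell=\Big\lceil\ln\frac1\delta\Big\rceil .$$

Every drawn node $u$ has its own *search*. A search is advanced one step at a time, and each step takes one sample below $u$. It passes through the stages $0,\dots,J$ and reports two numbers:

- $V(u)$, the best reward it has seen;
- $U(u)=V(u)+kt_j$, where $k$ is the height of $u$ and $j$ is the highest stage passed. Until stage $0$ is passed, $U(u)=\infty$.

The search of a leaf has a single step, which reads the reward and passes all the stages.

---

**Algorithm 1: Nested Elimination**

*The search of a node $u$ of height $k\ge1$ is as follows.*

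1. Keep independent copies $r=1,2,\dots$ of the procedure in lines 2–4. Give the $n$-th step to copy $r$, where $2^{r-1}$ is the largest power of two dividing $n$. The search passes a stage when one of its copies does.
2. Copy $r$ has the quota $q=\lambda+r$ and its own sequence of children of $u$. In stage $j$ it uses the first $n_j=\lceil16q/G_k(t_j)\rceil$ of them.
3. Let $V$ be the best reward seen by the copy. Call a child $w$ *open* if $U(w)>V+(k-1)t_j$.
4. While at least $q$ children are open, a step advances the open child that has received the fewest steps. As soon as fewer than $q$ are open, the copy passes stage $j$ and enters the next one.

*At the root,* use $q=\ell+r$, and use $n_J$ children in every stage. Advance the search of the root until it passes stage $J$, and return the best reward seen.

---

The stages follow successive elimination [9]. Running copies at geometric speeds is a known way to control an expected running time [5]. The quota, together with the fewest-steps rule, produces the truncation in Definition 2 without knowledge of $W$.

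**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-correct under $G$. On every tree $\mathcal T$ that obeys $G$,*
$$E[T]\le(4\ell+8)(4\lambda+8)^{D-1}\,W_\epsilon(\mathcal T,G'),\qquad\text{where }G'(t)=\tfrac1{100}\,G\big(\tfrac{t}{4D^2}\big).$$

We first show that the numbers $U(u)$ are upper bounds often enough. We then identify the stage after which a child is no longer advanced, and count the steps.

*Proof of Theorem 2.* Generate all the draws of all the searches in advance. The course of a search depends only on its own draws. A child that has passed stage $J$ is never open. So, by induction on the height, every search passes stage $J$ within a bounded number of steps.

**Correctness.** We define validity recursively. The search of a leaf is *valid*. A copy is valid if, for each $j\le J$, at least $q$ of the children used in stage $j$ have a valid search and a loss below $t_j$. A search is valid if all of its copies are.

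Suppose that every search of height $k-1$ is valid with probability at least $1/2$. For a fixed $j$, the number of such children is binomial with mean at least $8q$. By the Chernoff bound, it is below $q$ with probability at most $e^{-3q}$. Thus copy $r$ is invalid with probability at most $(J+1)e^{-3q}\le e^{-3r}$. Since $\sum_re^{-3r}<1/2$, the induction continues.

At the root, the condition for $j=J$ implies the conditions for all $j$. Copy $r$ is therefore invalid with probability at most $\delta e^{-3r}$. So the search of the root is valid with probability greater than $1-\delta$.

Next, once a valid copy at height $k$ has passed stage $j$, its best reward satisfies
$$\mu^*(u)<V+kt_j.\tag{2}$$
Indeed, when it passes, some child $w$ with a valid search and a loss below $t_j$ is not open. By induction $\mu^*(w)\le U(w)$, and so
$$\mu^*(u)-t_j<\mu^*(w)\le U(w)\le V+(k-1)t_j .$$
Since $Dt_J\le\epsilon$, correctness follows from (2) at the root.

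**When a child is left alone.** For a node $u$ of height $k$, let
$$\sigma(u)=\frac{s(u)}{2D(D-k+1)}.$$
Let $j(u)$ be the smallest $j\le J$ with $t_j\le\sigma(u)$, or $J$ if there is none. Then $j(o)=J$. Let $\tau(u)$ be the number of steps that the search of $u$ needs to pass stage $j(u)$.

For a child $w$ with loss $\xi$, the number $\sigma(w)$ is a convex combination of $\sigma(u)$ and $\xi/(2D)$. If $j(w)<j(u)$, then $\sigma(u)<t_{j(w)}\le\sigma(w)$. Hence
$$j(w)<j(u)\quad\Longrightarrow\quad\xi\ge2D\,t_{j(w)}.\tag{3}$$

Consider a valid copy at $u$ in a stage $i\le j(u)$. We claim that a child $w$ that has received at least $\tau(w)$ steps is not open. Let $i'\ge j(w)$ be the highest stage that $w$ has passed. If $i'\ge i$, the claim follows from $V(w)\le V$. Otherwise $j(w)<j(u)$, and (3) and (2) give
$$U(w)\le\mu^*(u)-2Dt_{i'}+(k-1)t_{i'}\le\mu^*(u)-kt_{i-1}<V .$$

**Counting the steps.** From here on, $g$ and $W$ refer to $G'$. For $k\ge1$, either $j(u)=0$ or $t_{j(u)}>\sigma(u)/2\ge s(u)/(4D^2)$. In both cases
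$$G_k(t_{j(u)})\ge100\,g(u).$$

Let $\kappa=4\lambda+8$. We prove by induction that $E[\tau(u)]\le\kappa^kW(u)$ below the root. This is clear for leaves. For $k\ge1$, put $b=\kappa^{k-1}W(u)$. By Jensen's inequality, the induction hypothesis and (1),
$$E[\min(\tau(w),b)]\le E_u[\min(\kappa^{k-1}W(w),b)]=g(u)\,b .$$

Fix a copy, and let $S$ be the sum of $\min(\tau(w),b)$ over its first $n_{j(u)}$ children. Since $n_{j(u)}\le17q/(100g(u))$, we have $E[S]\le0.17\,qb$. Call the copy *fast* if it is valid and $S<qb$. By Markov's inequality, it is fast with probability at least $1-0.17-e^{-3}>3/4$.

A fast copy passes stage $j(u)$ within $qb$ steps. To see this, note that fewer than $q$ of these children have $\tau(w)\ge b$. Whenever a step is taken, at least $q$ children are open. So some open child $w'$ has $\tau(w')<b$, and by the claim above it has received at most $\tau(w')-1$ steps.

The child that is advanced has received no more steps than $w'$, so after the step it has fewer than $b$. It is open, so it also does not exceed its own $\tau(w)$. Thus each child receives at most $\min(\tau(w),b)$ steps, and the total is at most $S$.

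If copy $r$ is fast, then $\tau(u)\le2^r(\lambda+r)b$. The copies are independent, so
$$E[\tau(u)]\le\sum_{r\ge1}4^{-(r-1)}\,2^r(\lambda+r)\,b=(4\lambda+8)\,b .$$
This completes the induction. At the root, the same calculation holds with $\ell$ in place of $\lambda$. ∎

The two theorems combine into a comparison with tailored algorithms. Let
$$\widetilde G(t)=\tfrac1{100}\,G\big(\tfrac{t}{8D^2}\big).$$

**Corollary 1.** *Let $\mathcal T$ obey $G$, and let $\delta\le1/e$. Let $\mathcal A'$ be any algorithm that is $(\epsilon,\delta)$-correct under $\widetilde G$. Then, on $\mathcal T$, Algorithm 1 satisfies*
$$E[T]\le17\,(4\lambda+8)^{D-1}\,E[T_{\mathcal A'}].$$

*Proof.* The tree obeys $G'$, and $\widetilde G=G'(\cdot/2)$. Apply Theorem 1 with $G'$, and use $W\ge100$ and $4\ell+8\le16\ln\frac1\delta$. ∎

For fixed $D$ and $\epsilon_0$, this factor is $O((\ln\ln\frac1\epsilon)^{D-1})$. Its order cannot be improved.

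**Theorem 3.** *Fix $D$, and let $G_k(t)=\min(t,1)/4$ for all $k$. There is a $c>0$ for which the following holds for all small $\epsilon$ and all $\delta\le1/20$. For every algorithm $\mathcal A$ that is $(\epsilon,\delta)$-correct under $G$, there are a tree that obeys $G$ and an algorithm $\mathcal A'$, $(\epsilon,\delta)$-correct under $\widetilde G$, such that on this tree*
$$E[T_{\mathcal A}]\ge c\,\big(\ln\ln\tfrac1\epsilon\big)^{D-1}E[T_{\mathcal A'}].$$

The proof is in Appendix A.4.

## 5 Robustness

When $G$ is too optimistic, Algorithm 1 still has a guarantee. The value $\mu^*$ is replaced by any target for which $G$ is a correct bound.

**Proposition 1.** *Let $\mathcal T$ be any tree. Let $v$ be a measurable real function on its nodes such that $v\le\mu$ at the leaves, and*
$$P_u\big(v(w)>v(u)-t\big)\ge G_k(t)$$
*for all $t>0$ and all $u$ of height $k\ge1$. Then Algorithm 1 returns $V>v(o)-\epsilon$ with probability greater than $1-\delta$.*

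*Proof.* The termination argument in Theorem 2 uses no assumption on the tree. The correctness argument uses only these two properties of $\mu^*(\cdot)$. ∎

For instance, suppose that Assumption 1 holds only for $t\ge\eta$. Then $v(u)=\mu^*(u)-k\eta$ qualifies, and the algorithm attains accuracy $\epsilon+D\eta$.

## 6 Comparison with the Unified-Arm Model

In the unified-arm model every sample follows a fresh path from the root. We make the comparison for the *power bounds*
$$G_k(t)=a\min(t/\epsilon_0,1)^{\beta_k},\qquad 0<a\le1,\quad\beta_k>0.$$
If $G$ is a power bound, then so are $G'$ and $\widetilde G$. Let $\beta=\max_k\beta_k$, and let $m$ be the number of levels with $\beta_k=\beta$. Write $L=\ln\frac1\epsilon$.

### 6.1 Regular Trees

Clusters are useful when most of them are not nearly optimal.

**Definition 3.** A tree that obeys a power bound is *regular*, with constant $A$, if
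$$P_u(\Delta(w)<t)\le At^{\beta_k}$$
for all $u$ of height $k\ge1$ and all $t\ge\epsilon$.

In this section and in the Appendix, $\epsilon$ is small. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $D$, $a$, $\epsilon_0$, $A$ and the exponents.

**Proposition 2.** *Every tree that obeys a power bound $G$ has $W_\epsilon(\mathcal T,G)\gtrsim\epsilon^{-\beta}L^{m-1}$. If the tree is regular, then*
$$W_\epsilon(\mathcal T,G)\asymp H(o)\asymp\epsilon^{-\beta}L^{m-1}.$$

The proof is in Appendix A.1. On regular trees, the rescalings of $G$ in Theorems 1 and 2 thus affect only the constants.

### 6.2 The Exact Rate

For equal exponents we can also determine the iterated logarithms.

**Theorem 4.** *Let $\beta_1=\dots=\beta_D=\beta$, $\epsilon_0=1$, $a\le1/2$, $A\ge(1+2^{1/\beta})^\beta$ and $\delta\le1/e$. The minimax sample complexity over regular trees is of the exact order*
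$$\epsilon^{-\beta}\,(L\ln L)^{D-1}\ln\frac1\delta ,$$
*and Algorithm 1 attains it. The lower bound requires correctness on regular trees only.*

*Moreover, there is a single tree, regular for every $\epsilon$, on which a budget $\gtrsim\epsilon^{-\beta}(L\ln L)^{D-1}$ is needed to see a reward above $\mu^*-\epsilon$ with probability $1/2$. This holds even for an agent that knows the tree.*

The proof is in Appendix A.3. The last statement shows that the logarithmic factors are needed for finding a good item, even when no certificate is required.

### 6.3 Comparison and Examples

On any tree that obeys $G$, a fresh path ends within $\epsilon$ of $\mu^*$ with probability at least $\prod_kG_k(\epsilon/D)$. So the unified arm needs $\lesssim\epsilon^{-\sum_k\beta_k}\ln\frac1\delta$ samples.

*Case 1: identical clusters.* If all rewards are equal, then $W=\prod_k1/G_k(\epsilon)$. This tree obeys every tail bound, so Theorem 1 applies with $G(2\,\cdot)$. The unified arm is therefore optimal up to constants on this tree, and hence in the worst case.

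*Case 2: regular trees.* A leaf is within $\epsilon$ of $\mu^*$ only if all of its ancestors have gaps below $\epsilon$. For a fresh path, this has probability at most $A^D\epsilon^{\sum_k\beta_k}$. By the union bound, the unified arm needs
$$E[T]\ge(1-\delta)A^{-D}\epsilon^{-\sum_k\beta_k}.$$
The same holds for any scheme that fixes its branching in advance. Algorithm 1 needs only $\epsilon^{-\max_k\beta_k}$ samples, up to logarithms.

**Example 1.** Let the reward be the sum of $D$ independent uniform variables on $[0,1]$, one drawn at each level. Only the sum is observed. This tree is regular with $\beta_k=1$. The unified arm needs $\gtrsim\epsilon^{-D}$ samples, whereas $W\asymp\epsilon^{-1}L^{D-1}$.

## 7 Conclusion

We have characterized, tree by tree, the cost of finding a near-best item among nested clusters. One algorithm adapts to every tree at a price of order $(\ln\ln\frac1\epsilon)^{D-1}$, and this price is optimal. On regular trees, using the clusters replaces the sum of the tail exponents by their maximum.

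Two limitations remain. Corollary 1 compares with algorithms that are correct under a weakened tail bound, and we have not determined how much weakening is necessary. Also, the statements of sharp order concern a fixed depth, and their constants have not been optimized in $D$.

## Appendix

### A.1 Proof of Proposition 2

Let $\gamma_k=\max_{i\le k}\beta_i$, and let $m_k$ be the number of indices $i\le k$ that attain this maximum. Put
$$F_k(s)=s^{-\gamma_k}\ln^{m_k-1}(e/s)\ \text{ for }s\le1,\qquad F_k(s)=1\ \text{ for }s>1.$$
We show by induction on the height that $W(u)\gtrsim F_k(s(u))$. For regular trees we also show that $H(u)\lesssim F_k(s(u))$. Both statements are immediate when $k=1$ or $s(u)>1$.

Let $k\ge2$ and $s=s(u)\le1$. Write $F=F_{k-1}$ and $\Lambda=\{s,2s,4s,\dots\}\cap(0,1]$. We have $F(2t)\asymp F(t)$, and $F$ decreases geometrically along $\Lambda$. Hence, for $y\ge s$,
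$$F(y)\asymp1+\sum_{t\in\Lambda}F(t)\,\mathbf 1\{y<2t\}.\tag{4}$$
Also,
$$1+\sum_{t\in\Lambda}t^{\beta_k}F(t)\asymp s^{\beta_k}F_k(s)\asymp g(u)F_k(s).\tag{5}$$
Indeed, the left side is of order $1$ if $\beta_k>\gamma_{k-1}$. It is of order $\ln^{m_{k-1}}(e/s)$ if $\beta_k=\gamma_{k-1}$. Otherwise it has the order of the term $t=s$.

Take $y=s(w)$ in (4). For $t\in\Lambda$, Assumption 1 gives
$$P_u(s(w)<2t)\ge P_u(\xi<t)\gtrsim t^{\beta_k}.$$
In a regular tree we also have $P_u(s(w)<2t)\lesssim t^{\beta_k}$. By (5), $E_u[F(s(w))]\gtrsim g(u)F_k(s)$, and the reverse inequality holds in a regular tree. The bound on $H$ follows.

It remains to bound $W$ from below. By induction, $W(w)\ge cF(s(w))$ for a constant $c>0$. Since $P_u(\xi<s)\ge g(u)$, the number $b=cF(2s)$ satisfies the condition in Definition 2. Thus $W(u)\gtrsim F(s)\ge F(s(w))$, and (1) gives
$$g(u)W(u)=E_u[\min(W(w),W(u))]\gtrsim E_u[F(s(w))]\gtrsim g(u)F_k(s).\qquad∎$$

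### A.2 Bottleneck Trees

Let $X$ be an integer variable with $P(X\ge j)=2^{-j}$ for $j\ge0$. In a *bottleneck tree*, each node has a label $j\in\{0,1,\dots,\infty\}$. A child of such a node has the label $\min(j,X)$, with a fresh copy of $X$. We denote the law of this label by $\pi_j$. Only the labels of leaves are observed.

A *strategy* is a randomized adaptive procedure that takes a bounded number $N\ge0$ of samples below a given node. Its transcript consists of its random seed and its observations. We write $P_j$ for the law of the transcript when the node has label $j$.

Let $\mathrm{KL}_+(P,Q)=E_P\big[(\ln\frac{dP}{dQ})_+\big]$. For every event $\mathcal E$,
$$\mathrm{KL}_+(P,Q)\ge\mathrm{TV}(P,Q),\qquad\mathrm{KL}_+(P,Q)\ge P(\mathcal E)\ln\frac{P(\mathcal E)}{Q(\mathcal E)}.\tag{6}$$
The first inequality follows from $\ln x\ge1-1/x$, and the second from Jensen's inequality.

**Lemma 1.** *Let $\phi(j)=(j+1)\ln(j+2)$. For each $k\ge1$ there is a $c_k>0$ such that every strategy at height $k$ satisfies, for all $0\le j<j'\le\infty$,*
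$$\mathrm{KL}_+(P_j,P_{j'})\le\frac{E_j[N]}{C_k(j)},\qquad\text{where }C_k(j)=c_k2^j\phi(j)^{k-1}.$$

The proof uses the stopping time of a strategy to separate the scales, as in the gap-entropy lower bound of [6]. Working with $\mathrm{KL}_+$ allows the argument to be repeated at every level.

*Proof.* **Reduction to one child.** The likelihood ratio $dP_j/dP_{j'}$ is a product of factors $R_a$, one for each child $a$. The factor $R_a$ is the ratio of the probabilities of the data below that child under the label laws $\pi_j$ and $\pi_{j'}$. Since $\pi_j\le2\pi_{j'}$, we have $R_a\le2$. Therefore $(\ln R_a)_+\le2(1-1/R_a)_+$.

Fix $a$. Treat the original seed and the subtrees of the other children, drawn under label $j$, as a new seed. This defines a strategy on child $a$. Let $Q_i$ be the law of its transcript when the child has label $i$. The law $\pi_{j'}$ is obtained from $\pi_j$ by moving mass $2^{-j-1}$ from $j$ to larger labels. Hence
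$$E_j[(1-1/R_a)_+]=\mathrm{TV}\Big(\sum_i\pi_j(i)Q_i,\ \sum_i\pi_{j'}(i)Q_i\Big)\le2^{-j-1}\sup_{i>j}\mathrm{TV}(Q_j,Q_i).$$

From now on, $N$ and $E_i$ refer to the strategy on this child. Let $B=\sum_i\pi_j(i)E_i[N]$. Summing $B$ over the children gives the expected number of samples of the original strategy. So it suffices to prove
$$\mathrm{TV}(Q_j,Q_i)\lesssim B/\phi(j)^{k-1}\qquad\text{for all }i>j.\tag{7}$$

The event $\{N\ge1\}$ depends only on the seed, and its probability is at most $B$. Hence $\mathrm{TV}(Q_j,Q_i)\le B$. This proves (7) for $k=1$, and also for bounded $j$.

Assume now that $k\ge2$, that $j$ is large, and that the lemma holds at height $k-1$. Write $C=C_{k-1}$ and $c=c_{k-1}$.

**Reduction to long runs.** Apply the induction hypothesis to the strategy stopped after $\lfloor n\rfloor$ samples. For $i<i'$ and any event $\mathcal E$ determined by the stopped transcript, we obtain
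$$|Q_i(\mathcal E)-Q_{i'}(\mathcal E)|\le E_i[\min(N,n)]/C(i).\tag{8}$$
The event $\{N>n\}$ is of this kind.

Let $n_0=2^{3j/4}$ and $p=Q_j(N>n_0)$. By (8), for $i>j$,
$$\mathrm{TV}(Q_j,Q_i)\le p+n_0B/C(j).$$
The last term is at most $B/\phi(j)^{k-1}$ for large $j$. It remains to show that $B\gtrsim p\,\phi(j)^{k-1}$.

We may assume that $p>0$ and $B\le p\,\phi(j)^{k-1}$, since otherwise there is nothing to prove. Then there is a positive integer $d=O(\ln j)$ with $2^{-d}B\le cp/16$.

**Each label has its own window of stopping times.** Let $j/4\le i\le j/2$. For large $j$ we have $i-d\ge1$ and $C(i+d)\le n_0$. We shall use the bounds $E_l[N]\le2^{l+1}B$ and $C(l)\ge c2^l$, which hold for $1\le l\le j$.

First, Markov's inequality gives
$$Q_i\big(N>C(i+d)\big)\le p/8 .$$
Second, let $n=C(i-d)$. By the induction hypothesis,
$$E_i[\min(N,n)]\le E_{i-d}[N]+n\,\mathrm{TV}(Q_{i-d},Q_i)\le2E_{i-d}[N]\le2^{i-d+2}B .$$
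Write $S_l=Q_j(N>C(l))$. Then (8) gives
$$Q_i\big(N>C(i-d)\big)\ge S_{i-d}-p/4 .$$

Consider the event $\mathcal E_i=\{C(i-d)<N\le C(i+d)\}$, and let $h_i=\ln(S_{i-d}/S_{i+d})\ge0$. Since $S_{i-d}\ge p$,
$$Q_i(\mathcal E_i)\ge S_{i-d}/2\ge p/2,\qquad Q_j(\mathcal E_i)=S_{i-d}-S_{i+d}\le S_{i-d}\,h_i .$$

**Summing over the windows.** All the numbers $S_l$ involved lie between $p$ and $B$. The sum of the $h_i$ telescopes, so
$$\sum_{j/4\le i\le j/2}h_i\le2d\ln(B/p)=O(\ln^2j).$$
For large $j$, at least $j/8$ of these indices therefore have $h_i\le1/(2\sqrt j)$. For each of them, the induction hypothesis and (6) give
$$\frac{E_i[N]}{C(i)}\ge\mathrm{KL}_+(Q_i,Q_j)\ge\frac p4\ln j .$$
Consequently,
$$B\ge\sum_{i\le j}2^{-i-1}E_i[N]\ge\frac j8\cdot\frac c2\,\phi(j/4)^{k-2}\cdot\frac p4\ln j\gtrsim p\,\phi(j)^{k-1}.\qquad∎$$

### A.3 Proof of Theorem 4

The upper bound follows from Theorem 2 and Proposition 2.

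For the lower bound, give a leaf with label $j$ the reward $-2^{-j/\beta}$. Every node with label $j$ then has this value. Let $M=\lfloor\beta\log_2\frac1\epsilon\rfloor$, so that $\epsilon\le2^{-M/\beta}\le2^{1/\beta}\epsilon$. Let $\mathcal T_M$ and $\mathcal T_\infty$ be the bottleneck trees with root labels $M$ and $\infty$.

The variable $Y=2^{-X/\beta}$ satisfies $t^\beta/2\le P(Y<t)\le t^\beta$ for $0<t\le1$. In both trees the loss of a child is at most $Y$, and its gap is at least $Y-2^{1/\beta}\epsilon$. Hence both trees obey $G$ and are regular with constant $A$.

In $\mathcal T_\infty$, a reward above $\mu^*-\epsilon$ requires a label above $M$. In $\mathcal T_M$ no such label occurs. Let $\mathcal E_n$ be the event that a correct algorithm stops within $n$ samples without seeing a label above $M$. Then $P_M(\mathcal E_n)\to1$ and $P_\infty(\mathcal E_n)\le\delta$. Apply Lemma 1 and (6) to the algorithm stopped after $n$ samples, and let $n\to\infty$. This gives
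$$E_M[T]\ge C_D(M)\ln\frac1\delta\asymp\epsilon^{-\beta}(L\ln L)^{D-1}\ln\frac1\delta .$$

Finally, a strategy with budget $n$ sees a label above $M$ in $\mathcal T_\infty$ with probability at most $\mathrm{TV}(P_M,P_\infty)\le n/C_D(M)$. This proves the last statement. ∎

### A.4 Proof of Theorem 3

We perturb the rewards of a bottleneck tree so that they identify the ancestors of each leaf. Only an algorithm that knows the perturbations can use this information.

**The trees.** Take $\beta=1$ in Appendix A.3, and choose $M$ with $2\epsilon\le2^{-M-1}<4\epsilon$. Let
$$n=\Big\lfloor\tfrac15C_D(M)\ln\tfrac1\delta\Big\rfloor,\qquad Z=\lceil n^2/\delta\rceil,\qquad\eta=\min\big(\epsilon/2,\ 2^{-M-1}/Z\big).$$
Let each node record the labels along its path. For each sequence of labels from the root to a leaf, draw a list of $Z$ independent uniform numbers in $[0,\eta]$. A leaf selects a uniformly random entry of its list and adds it to its reward. For fixed lists, this defines trees $\mathcal T'_M$ and $\mathcal T'_{M+1}$ with root labels $M$ and $M+1$.

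Both trees obey $G$. For $t\le2\eta$, a best child has probability at least $2^{-M-1}/Z\ge t/4$. For $t>2\eta$, the perturbation changes each loss by at most $\eta<t/2$, and the unperturbed loss is below $t/2$ with probability at least $\min(t,1)/4$.

Both trees are also regular with $A=10$, because a child has gap at least $Y-9\epsilon$.

**The algorithm $\mathcal A$ is slow for some lists.** Let $\mathcal E$ be the event that $\mathcal A$ stops within $n$ samples, none of which has label $M+1$. On $\mathcal T'_{M+1}$ this is an error, so it has probability at most $\delta$ for all lists. Suppose that on $\mathcal T'_M$ its probability, averaged over the lists, is at least $1/2$.

Two of the first $n$ samples select the same list position with probability at most $n^2/Z\le\delta$. Outside this event, the run with random lists can be coupled with a run in which the perturbations are independent and uniform.

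A strategy can generate such perturbations by itself. We thus obtain a strategy on the unperturbed trees with $N\le n$, $P_M(\mathcal E)\ge0.45$ and $P_{M+1}(\mathcal E)\le2\delta$. By Lemma 1, (6) and $\delta\le1/20$,
$$\frac15\ln\frac1\delta\ \ge\ \frac n{C_D(M)}\ \ge\ 0.45\ln\frac{0.225}\delta\ \ge\ 0.225\ln\frac1\delta ,$$
which is a contradiction.

Almost surely, distinct leaves have distinct rewards. We can therefore fix lists with this property for which $P(T_{\mathcal A}>n)\ge1/2$ on $\mathcal T'_M$. On this tree,
$$E[T_{\mathcal A}]\gtrsim\epsilon^{-1}(L\ln L)^{D-1}\ln\tfrac1\delta.\tag{9}$$

**A test that uses the lists.** In $\mathcal T'_M$, one sample below a node reveals that node, and hence its label and value. Define a test $\mathrm{Check}(u,y)$ as follows.

- At a leaf, accept if and only if the reward is at most $y$.
- At height $k\ge1$, take one sample below $u$ and decode from it a value $\hat v$ for $u$. Reject if decoding fails or if $\hat v\ge y$.
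- Otherwise, put $t=(y-\hat v)/2$ and draw $\lceil2/\widetilde G_k(t)\rceil$ fresh children. Accept if and only if $\mathrm{Check}(w,y-t)$ accepts for all of them.

On any tree that obeys $\widetilde G$, if $\mu^*(u)>y$, then the test rejects with probability at least $1/2$. This follows by induction. Given $t$, each fresh child causes a rejection with probability at least $\widetilde G_k(t)/2$. So the test accepts with probability at most $e^{-1}$.

Let $v$ be the value of the root of $\mathcal T'_M$, and run $\mathrm{Check}(o,v+\epsilon/4)$ on that tree. By induction, a call at height $k$ has
$$y-\mu^*(u)\ge2^{k-D}\big(\epsilon/4+\Delta(u)\big).$$
Hence the test always accepts, and it draws $\lesssim1/g(u)$ children at $u$. By Proposition 2, its expected cost is $\lesssim H(o)\lesssim\epsilon^{-1}L^{D-1}$.

**The algorithm $\mathcal A'$.** It alternates between two procedures and stops when either one finishes.

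The first is Algorithm 1, run with $\widetilde G$ and $\delta/2$.

The second descends from the root. At each level it draws children, with one sample each, until it decodes the label $M$. It then runs $\mathrm{Check}(o,v+\epsilon/4)$ independently $\lceil\log_2(4/\delta)\rceil$ times. It finishes only if it has seen a reward of at least $v-\epsilon/2$ and all the tests accept.

The second procedure can finish in error only if $\mu^*>v+\epsilon/4$, and then it does so with probability at most $\delta/4$. So $\mathcal A'$ is $(\epsilon,\delta)$-correct under $\widetilde G$.

On $\mathcal T'_M$, the descent takes $D2^M\lesssim\epsilon^{-1}$ samples in expectation, and it finds a reward of at least $v-\eta$. Therefore
$$E[T_{\mathcal A'}]\lesssim\epsilon^{-1}L^{D-1}\ln\tfrac1\delta .$$
Together with (9), this proves the theorem. ∎
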